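\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\proofname}{\normalfont\bfseries Proof}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ak}{\mathfrak{a}}
\newcommand{\bk}{\mathfrak{b}}
\newcommand{\dk}{\mathfrak{d}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Wc}{\mathbf{W}_{\rm cont}}
\newcommand{\Lexp}{\mathbf{L}^{\rm exp}_{\infty}}
\newcommand{\Lr}{\mathrm{L}}
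\newcommand{\val}{\mathrm{v}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal market making in an order book:\\ an elementary proof of the viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Baradel, Bouchard, Evangelista and Mounjid \cite{BBEM} that characterizes the value function of a market maker by a quasi-variational inequality. Once its nonlocal terms are frozen, this equation is solved by a running maximum, and the proof is built on that fact. In their model, with no additional assumption, we show that the value function is Lipschitz in time before maturity and that its continuous extension to maturity is a viscosity solution. We prove uniqueness in their exponential growth class when the number of the agent's orders is capped. We also prove it under their strict supersolution assumption, which turns out to force such a cap unless the agent cannot trade at all.
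\end{abstract}

\section{Introduction}

A market maker earns the spread and bears the risk of his inventory. In a limit order book, each of his orders also changes the queues, and hence the behavior of the other participants. Choosing these orders is an impulse control problem. In practice it is solved through its dynamic programming equation, so one needs to know that this equation determines the value function.

For an order book with state-dependent intensities, this is the content of \cite[Theorem 3.1]{BBEM}. Under a regularity assumption on the nonlocal operators, the semicontinuous envelopes of the value function are viscosity sub- and supersolutions. If a coercive strict supersolution also exists, the value function is continuous before maturity and is the only solution in a class of exponential growth. The proof given there refers to three pieces of general theory: a weak dynamic programming principle, its translation into viscosity inequalities, and a comparison theorem, all to be adapted from \cite{BBD,BT}.

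The purpose of this note is to prove the theorem without any of them. We also dispense with the regularity assumption. We obtain Lipschitz continuity in time whether or not a strict supersolution exists, and uniqueness whenever the number of the agent's orders is capped. The terminal condition is understood for limits from before maturity; Remark \ref{rem:T} explains why it has to be. We do not treat the companion result for a high-frequency trader, \cite[Theorem 4.1]{BBEM}, whose state includes a diffusion.

The argument uses the discreteness of the state space. If the nonlocal terms are frozen, the equation at a given state becomes $\min\{-f',f-B\}=0$ with $f(T)=B(T)$, whose solution is $f(t)=\max_{[t,T]}B$. This formula defines an explicit monotone operator. Its iterates increase to a Lipschitz solution, which Dynkin's formula identifies with the value function. When the number of orders is capped, the operator is a contraction, and uniqueness follows. We use no measurable selection theorem, no doubling of variables and no stability result for viscosity solutions.

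\vspace{2mm}

We borrow from two lines of work. The first is the impulse control of jump processes. Our operator is the single jump-or-intervention operator of Costa and Davis \cite{CD}, who compute the value function by iterating it. Almost optimal strategies are built from such iterates in \cite{dSDG}; see also \cite{DP,GKPZ} for Markov decision processes. The second is the viscosity theory of piecewise deterministic processes, see \cite{Len} for impulse control. We owe the idea of freezing the nonlocal term and concluding by a fixed point argument to Davis and Farid \cite{DF}, see also \cite{BK}. That method calls on existence and uniqueness theorems for local Hamilton--Jacobi equations, which the running maximum replaces here. The other ingredients come from the model: the sign of the utility gives regularity in time, and the order counter gives the contraction.

\vspace{2mm}

Section \ref{sec:model} recalls the control problem and its equation. Section \ref{sec:proof} establishes three propositions and deduces the result, Theorem \ref{thm:main}.

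\section{The order book and the market maker's problem}\label{sec:model}

\subsection{Strategies and state dynamics}\label{subsec:dyn}

Fix a horizon $T>0$, a tick size $\dk>0$, an inventory limit $I^*\in\N$, and a cap $J_\circ\in\N\cup\{\infty\}$ on the number of the market maker's orders. The state
$$
z=(p^\bk,p^\ak,q^\bk,q^\ak,g,i,n^\bk,n^\ak,b^\bk,b^\ak,j)
$$
lists the best bid and ask prices, the two queue sizes, his cash, his inventory, the sizes of his resting orders, the volumes ahead of them, and the number of orders he has sent. Prices and cash lie in $\dk\Z$, the inventory in $\Z$, and the other coordinates in $\N$. The state space $D$ is defined by
$$
p^\ak-p^\bk\in\{\dk,2\dk\},\qquad n^\ak-I^*\le i\le I^*-n^\bk,\qquad q^{\bk/\ak}\ge \max\{1,\,b^{\bk/\ak}+n^{\bk/\ak}\},\qquad j\le J_\circ .
$$
Its bounded subsets are finite.

Exogenous orders move the state from $z$ to $z'\in D$ at rate $\nu(z,z')$, and $\gamma(z):=\sum_{z'}\nu(z,z')$ is bounded by a constant $\bar\gamma>0$. The market maker may send any order $c$ in a set $\Cb(z)$, which moves the state to $z'\in D$ with probability $\pi^c(z,z')$.\footnote{In the notation of \cite{BBEM}, $D=D_Z$, $\nu(z,\cdot)$ is the image of $d\lambda\,d\beta$ under $\tilde{\mathcal T}(z,\cdot)$, and $\pi^c(z,\cdot)$ is the image of $\lambda$ under $\mathcal T(z,c,\cdot)$. As there, it is part of the model that the state stays in $D_Z$. We correct two slips of notation: the generator $\Ic$ of the exogenous flow uses $\tilde{\mathcal T}$, and $\tilde{\mathcal T}_J=0$ stands for a zero increment of the counter.} A move of either kind is called a \emph{transition}. Of the explicit rules in \cite[Sections 2 and 3.1]{BBEM}, we need only the following features.
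\begin{enumerate}[(a)]
\item $\Cb(z)$ is finite. It is empty if $j=J_\circ$ or if $I^*=0$.
\item An order of the market maker increases $j$ by one. An exogenous order does not change $j$.
\item A transition moves $p^\bk$ by at most $2\dk$, and trades take place at the current quotes: $(g,i)$ becomes $(g+xp^\bk-yp^\ak,\,i-x+y)$ with $|x|,|y|\le 2I^*$.
\item Let $D_0:=\{z\in D: n^\bk=n^\ak=b^\bk=b^\ak=0\}$. If $I^*\ge1$, $z\in D_0$ and $j<J_\circ$, then some order of $\Cb(z)$ keeps the state in $D_0$: an aggressive sale of one share if $i>-I^*$, an aggressive purchase of one share otherwise.
\end{enumerate}

Let the state process $Z$ start from $Z_{t-}=z$, and let $(\mathcal F_s)$ be the filtration of the observed order flow. An \emph{admissible control} is a sequence of strictly increasing predictable times $\tau_l\ge t$ and of $\mathcal F_{\tau_l-}$-measurable orders $c_l\in\Cb(Z_{\tau_l-})$, such that $\#\{l:\tau_l\le T\}$ is bounded by a constant, which may depend on the control. Given $\mathcal F_{\tau_l-}$, the law of $Z_{\tau_l}$ is $\pi^{c_l}(Z_{\tau_l-},\cdot)$. The exogenous transitions have compensator $\nu(Z_{s-},\cdot)\,ds$.

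\subsection{The optimal control problem}

Given $\eta,\kappa>0$ and $\varrho\ge0$, the terminal utility is
$$
U(z):=-\exp\Big(-\eta\big\{g+i^+p^\bk-i^-p^\ak-\kappa([i^+-q^\bk]^++[i^--q^\ak]^+)-\varrho j\big\}\Big).
$$
The value function $\val(t,z)$ is the supremum of $\E[U(Z_T)]$ over the admissible controls starting from $(t,z)$. Set
$$
Y(z):=g+ip^\bk-\varrho j,\qquad \Lr(z):=e^{-\eta(g-I^*|p^\bk|-\varrho j)},\qquad \Lambda(z):=e^{-\eta(Y(z)-2I^*|p^\bk|)}.
$$
The class $\Lexp$ of \cite{BBEM} consists of the functions $\vp$ on $[0,T]\times D$ such that $\vp/\Lr$ is bounded. We denote by $\Wb$ the class of those such that $\vp/\Lambda$ is bounded, and by $\Wc$ the subclass of functions that are continuous in time.

\begin{Remark}\label{rem:weight}
There is a constant $R\ge1$ such that $|U|\le R\,\Lr\le R\,\Lambda$ and
\begin{equation}\label{eq:R}
|U(z')|\le R\,|U(z)|,\qquad \Lambda(z')\le R\,\Lambda(z)\qquad\text{for every transition } z\to z'.
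\end{equation}
Indeed, $|i|\le I^*$ gives $e^{-\eta Y}\le \Lr\le\Lambda$ and $1\le |U|e^{\eta Y}\le e^{\eta(2\dk+\kappa)I^*}$. Moreover, by (b) and (c), a transition changes $p^\bk$ by at most $2\dk$ and changes $Y$ by
$$
-y(p^\ak-p^\bk)+i'(p'^{\,\bk}-p^\bk)-\varrho(j'-j),
$$
which is at most $6\dk I^*+\varrho$ in absolute value. Note that $\Lexp\subset\Wb$.
\end{Remark}

\subsection{The dynamic programming equation}

For $\vp\in\Wb$, define
$$
\Qc\vp(t,z):=\sum_{z'}\nu(z,z')\vp(t,z'),\qquad \Kc^c\vp(t,z):=\sum_{z'}\pi^c(z,z')\vp(t,z').
$$
By \eqref{eq:R} and dominated convergence, these sums are finite, and they are continuous in $t$ if $\vp\in\Wc$. Let $\Ic\vp:=\Qc\vp-\gamma\vp$ and $\Kc\vp(t,z):=\max_{c\in\Cb(z)}\Kc^c\vp(t,z)$, with $\max\emptyset=-\infty$. The equation is
\begin{equation}\label{eq:QVI}
\begin{aligned}
\min\{-\partial_t\vp-\Ic\vp,\ \vp-\Kc\vp\}&=0\quad\text{on }[0,T)\times D,\\
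\min\{\vp-U,\ \vp-\Kc\vp\}&=0\quad\text{on }\{T\}\times D.
\end{aligned}
\end{equation}
We set $\Mc\vp:=\Kc\vp$ for $t<T$ and $\Mc\vp:=\max\{\Kc\vp,U\}$ for $t=T$, so that the second line reads $\vp=\Mc\vp$.

As in \cite[Definition 3.1]{BBD}, the nonlocal terms act on the solution itself. Thus a function $u\in\Wb$, upper-semicontinuous in time, is a (viscosity) \emph{subsolution} if $u\le\Mc u$ at $T$ and
$$
\min\{-\chi'(t)-\Ic u(t,z),\ (u-\Kc u)(t,z)\}\le0
$$
whenever $\chi\in C^1([0,T])$ and $u(\cdot,z)-\chi$ has a local maximum, relative to $[0,T]$, at $t\in[0,T)$. \emph{Supersolutions} are defined with lower-semicontinuity, local minima and the reverse inequalities. The semicontinuous envelopes $\vp^*$ and $\vp_*$ are those, on $[0,T]\times D$, of the restriction of $\vp$ to $[0,T)\times D$. We call $\vp$ a (discontinuous) \emph{solution} if $\vp^*$ is a subsolution and $\vp_*$ is a supersolution.

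\begin{Remark}\label{rem:dynkin}
Suppose that $\vp$ is Lipschitz in time, with $|\vp|+|\partial_t\vp|$ bounded by a multiple of $|U|$. Every admissible control then satisfies Dynkin's formula
\begin{equation}\label{eq:dynkin}
\E[\vp(T,Z_T)]=\vp(t,z)+\E\Big[\int_t^T(\partial_t\vp+\Ic\vp)(r,Z_r)\,dr+\sum_{\tau_l\le T}(\Kc^{c_l}\vp-\vp)(\tau_l,Z_{\tau_l-})\Big].
\end{equation}
To see this, add up the increments of $\vp(r,Z_r)$ along the piecewise constant path of $Z$, and replace the jumps by their compensators. All terms are integrable. Indeed, by \eqref{eq:R} they are bounded by a multiple of $(1+N)R^N$, where $N$ is the number of transitions, and $N$ is stochastically dominated by a constant plus a Poisson variable of mean $\bar\gamma T$.
\end{Remark}

\section{Characterization of the value function}\label{sec:proof}

\subsection{The first-transition operator}

For $\vp\in\Wc$ and $t\le s\le T$, set
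\begin{equation}\label{eq:Phi}
\begin{aligned}
\Gamma_s\vp(t,z)&:=\int_t^se^{-\gamma(z)(r-t)}\Qc\vp(r,z)\,dr+e^{-\gamma(z)(s-t)}\Mc\vp(s,z),\\
\Phi\vp(t,z)&:=\sup_{s\in[t,T]}\Gamma_s\vp(t,z).
\end{aligned}
\end{equation}
This is the best that the market maker can expect if he receives $\vp$ just after the first transition, and $U$ at $T$ if there is none. The operator $\Phi$ is nondecreasing. The next proposition is the only place where test functions are used.

\begin{Proposition}\label{prop:Phi}
Let $\vp\in\Wc$.
\begin{enumerate}[\rm (i)]
\item If $u$ is a subsolution and $u\le\vp$, then $u\le\Phi\vp$.
\item If $u$ is a supersolution and $u\ge\vp$, then $u\ge\Phi\vp$.
\item If $\Phi\vp=\vp$, then $\vp$ is a sub- and a supersolution. Moreover, $\vp\ge\Mc\vp$ everywhere, and $\partial_t\vp+\Ic\vp\le0$ wherever $\partial_t\vp$ exists.
\end{enumerate}
\end{Proposition}

\begin{proof}
Fix $z$ and omit it from the notation. For a function $\xi$ of time, write
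$$
\xi^\sharp(t):=e^{-\gamma t}\xi(t)+\int_0^te^{-\gamma r}\Qc\vp(r)\,dr .
$$
This change of unknown preserves pointwise inequalities and semicontinuity. It is a bijection of $C^1([0,T])$, and
\begin{equation}\label{eq:sharp}
(\xi^\sharp)'=e^{-\gamma t}(\xi'-\gamma\xi+\Qc\vp).
\end{equation}
Let $B:=(\Mc\vp)^\sharp$. It is upper-semicontinuous on $[0,T]$, and on $[0,T)$ it is either continuous or identically $-\infty$. Definition \eqref{eq:Phi} becomes
$$
(\Phi\vp)^\sharp(t)=\max_{[t,T]}B .
$$

(i) Let $f:=u^\sharp$. Since $\Qc u\le\Qc\vp$ and $\Mc u\le\Mc\vp$, the subsolution property and \eqref{eq:sharp} give the following: if $\chi$ is $C^1$ and $f-\chi$ has a local maximum at a point $r$ where $f(r)>B(r)$, then $r<T$ and $\chi'(r)\ge0$.

Suppose that $f(t)>m+\delta$, where $m:=\max_{[t,T]}B$ and $\delta>0$. Take $\chi(r):=m+\delta e^{k(t-r)}$. The function $B$ is bounded above, and is less than $m+\delta$ near $t$, so $\chi\ge B$ on $[0,T]$ for large $k$. Since $f(t)>\chi(t)$, the maximum of $f-\chi$ is positive. At a maximum point $r$ we thus have $f(r)>B(r)$ and $\chi'(r)<0$, a contradiction.

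(ii) Let again $f:=u^\sharp$. This time $f(T)\ge B(T)$, and at any local minimum $r<T$ of $f-\chi$ we have both $f(r)\ge B(r)$ and $\chi'(r)\le0$.

For $s<T$, let $r_k$ minimize $f(r)+k(r-s)^2$ over $[0,T]$. Then $r_k\to s$ and $f(s)\ge f(r_k)\ge B(r_k)\to B(s)$. Hence $f\ge B$. Next, for $\delta>0$ and $s\le T$, the minimum of $f(r)-\delta r$ over $[0,s]$ can only be attained at $s$. Letting $\delta\to0$ gives $f(t)\ge f(s)\ge B(s)$ for all $t\le s$, as required.

(iii) Here $f:=\vp^\sharp$ satisfies $f(t)=\max_{[t,T]}B$. So $f$ is nonincreasing, $f\ge B$, and $f(T)=B(T)$. Moreover, $f$ is constant on a right neighborhood of any $t$ at which $f(t)>B(t)$. Taking right difference quotients at $t<T$, we get $\chi'(t)\le0$ at a local minimum of $f-\chi$, and $\chi'(t)\ge0$ at a local maximum where $f(t)>B(t)$. All the claims now follow from \eqref{eq:sharp}.
\end{proof}

\subsection{Construction of a Lipschitz solution}

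Set $A:=\bar\gamma Re^{\bar\gamma RT}$ and
$$
w_0(t,z):=e^{\bar\gamma R(T-t)}U(z),\qquad w_{k+1}:=\Phi w_k .
$$
Since $U<0$, \eqref{eq:R} gives $\Qc U\ge\bar\gamma RU$, and therefore
\begin{equation}\label{eq:w0}
\partial_tw_0+\Ic w_0\ge0,\qquad w_0(T,\cdot)=U .
\end{equation}

\begin{Proposition}\label{prop:w}
The functions $w_k$ belong to $\Wc$ and increase to a function $w\in\Lexp$ such that $\Phi w=w$, $w_0\le w\le0$ and
\begin{equation}\label{eq:lip}
|w(t,z)-w(t',z)|\le A\,|U(z)|\,|t-t'|\qquad\text{for all } t,t'\in[0,T],\ z\in D .
\end{equation}
\end{Proposition}

\begin{proof}
Let $\Gc$ be the set of functions $\vp$ such that $w_0\le\vp\le0$ and, at each state,
\begin{equation}\label{eq:G}
\vp(t+h)+AhU\ \le\ \vp(t)\ \le\ e^{-\bar\gamma h}\vp(t+h),\qquad 0\le t\le t+h\le T .
\end{equation}
This set contains $w_0$ and is closed under pointwise limits. Its elements satisfy \eqref{eq:lip}, because $(1-e^{-\bar\gamma h})|w_0|\le Ah|U|$. Hence $\Gc\subset\Wc\cap\Lexp$.

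We claim that $\Phi$ maps $\Gc$ into itself. By \eqref{eq:w0}, $w_0$ is a subsolution, so Proposition \ref{prop:Phi}(i) gives $w_0\le\Phi w_0$. Thus $w_0\le\Phi\vp\le0$ for $\vp\in\Gc$. To check \eqref{eq:G} for $\Phi\vp$, split the supremum in \eqref{eq:Phi} at $t+h$. First,
$$
\sup_{s\ge t+h}\Gamma_s\vp(t)=\int_t^{t+h}e^{-\gamma(r-t)}\Qc\vp(r)\,dr+e^{-\gamma h}\Phi\vp(t+h).
$$
The integral lies in $[AhU,0]$ and $\Phi\vp\le0$, so this quantity lies between $\Phi\vp(t+h)+AhU$ and $e^{-\bar\gamma h}\Phi\vp(t+h)$. Second, for $t\le s<t+h$, the sign of $\vp$ and \eqref{eq:G} give
$$
\Gamma_s\vp(t)\le e^{-\bar\gamma(s-t)}\Kc\vp(s)\le e^{-\bar\gamma h}\Kc\vp(t+h)\le e^{-\bar\gamma h}\Phi\vp(t+h).
$$
This proves the claim.

Since $w_0\le w_1$ and $\Phi$ is nondecreasing, $(w_k)$ increases to some $w\in\Gc$. By monotone convergence, $\Phi w=\sup_s\sup_k\Gamma_sw_k=\sup_k\Phi w_k=w$.
\end{proof}

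\subsection{Verification and approximate optimal controls}

\begin{Proposition}\label{prop:verif}
We have $\val\le w$ on $[0,T]\times D$, with equality on $[0,T)\times D$.
\end{Proposition}

\begin{proof}
By Proposition \ref{prop:Phi}(iii) and \eqref{eq:dynkin}, every admissible control satisfies $\E[U(Z_T)]\le\E[w(T,Z_T)]\le w(t,z)$. Hence $\val\le w$.

Now let $t<T$. A \emph{plan} at $(t,z)$ is either the decision to do nothing, or a pair $(s,c)$ with $s\in\mathbb Q\cap(t,T)$ and $c\in\Cb(z)$, which means: send $c$ at time $s$ unless an exogenous order comes first. Let $\theta$ be the time of the first transition after $t$, with $\theta:=T$ if there is none. For $\vp\in\Wc$, the expectation
\begin{equation}\label{eq:plan}
\E\big[\vp(\theta,Z_\theta)\mathbf 1_{\{\theta<T\}}+U(z)\mathbf 1_{\{\theta=T\}}\big]
\end{equation}
under the plan $(s,c)$ is given by the formula for $\Gamma_s\vp(t,z)$, with $\Kc^c\vp$ in place of $\Mc\vp$. For the idle plan, take $s=T$ and $U$ in place of $\Mc\vp$. By continuity in $s$, the supremum of \eqref{eq:plan} over all plans is $\Phi\vp(t,z)$.

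Fix $\eps>0$ and an enumeration of the countably many plans. We construct controls $\alpha_k(t,z)$, Borel in $(t,z)\in[0,T)\times D$, whose expected utility is at least $w_k(t,z)-k\eps$. The control $\alpha_0$ sends no order, and the bound follows from \eqref{eq:dynkin} and \eqref{eq:w0}. The control $\alpha_{k+1}(t,z)$ follows the first plan for which \eqref{eq:plan}, with $\vp=w_k$, exceeds $w_{k+1}(t,z)-\eps$. If $\theta<T$, it then continues with $\alpha_k(\theta,Z_\theta)$. The choice of plan is Borel, since the quantities compared are continuous in $t$. The intensities depend only on the current state, so conditioning at $\theta$ gives the bound for $k+1$.

The control $\alpha_k$ sends at most $k$ orders. Each of them is allowed in the current state and is scheduled strictly in advance from the observed past. So $\alpha_k$ is admissible, and $\val\ge w_k-k\eps$. Let $\eps\to0$ and then $k\to\infty$.
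\end{proof}

\subsection{Viscosity property and uniqueness}

Uniqueness is obtained in \cite{BBEM} under the following condition, Assumption 3.2 there. We shall only use its parts (ii) and (iv).

\begin{Assumption}\label{ass:psi}
Some function $\psi$ on $[0,T]\times D$, of class $C^1$ in time, satisfies:
{\rm (i)} $\partial_t\psi+\Ic\psi\le0$ for $t<T$;
{\rm (ii)} $\psi\ge\Kc\psi+\iota$ for a constant $\iota>0$;
{\rm (iii)} $\psi(T,\cdot)\ge U$;
{\rm (iv)} $\psi/\Lr\to\infty$ as $|z|\to\infty$, uniformly in time.
\end{Assumption}

\begin{Theorem}\label{thm:main}
Consider the model of Section \ref{sec:model}, with $J_\circ\in\N\cup\{\infty\}$.
\begin{enumerate}[\rm (i)]
\item The value function $\val$ belongs to $\Lexp$ and is Lipschitz in time on $[0,T)\times D$, with the bound \eqref{eq:lip}. Its envelopes $\val_*$ and $\val^*$, taken from $[0,T)\times D$, coincide. They are viscosity super- and subsolutions of \eqref{eq:QVI}.
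\item Suppose that Assumption \ref{ass:psi} holds, or that $J_\circ<\infty$. Then $\underline u\le\val^*=\val_*\le\overline u$ for every subsolution $\underline u\in\Wb$ and every supersolution $\overline u\in\Wb$. In particular, every (discontinuous) solution of \eqref{eq:QVI} in $\Lexp$ equals $\val$ on $[0,T)\times D$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Propositions \ref{prop:w} and \ref{prop:verif}, $\val=w$ for $t<T$ and $\val_*=\val^*=w$. Since $U\le\val(T,\cdot)\le0$, we have $\val\in\Lexp$. Part (i) now follows from Proposition \ref{prop:Phi}(iii).

For (ii), we first show that Assumption \ref{ass:psi} forces $J_\circ<\infty$ or $I^*=0$. By its part (iv), $\psi(0,\cdot)$ is positive outside a finite set, so $\mu:=\inf_{D_0}\psi(0,\cdot)$ is finite. If $J_\circ=\infty$ and $I^*\ge1$, then (d) gives $\psi(0,\cdot)\ge\Kc\psi(0,\cdot)+\iota\ge\mu+\iota$ on $D_0$, which is impossible.

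By (a), either hypothesis therefore provides $J\in\N$ such that $\Cb(z)=\emptyset$ whenever $j\ge J$. Consider the weight
$$
\Theta(t,z):=e^{4\bar\gamma R(T-t)}\,(4R)^{(J-j)^+}\,\Lambda(z).
$$
It belongs to $\Wc$ and dominates $\Lambda$. By (b) and \eqref{eq:R},
$$
\int_t^T\Qc\Theta(r,z)\,dr\le\tfrac14\Theta(t,z)\qquad\text{and}\qquad \Kc^c\Theta(s,z)\le\tfrac14\Theta(t,z)\quad\text{for } s\ge t,\ c\in\Cb(z).
$$
Since $\Phi w=w$, it follows from \eqref{eq:Phi} that
$$
|\Phi(w\pm m\Theta)-w|\le\tfrac m2\,\Theta\qquad\text{for all } m\ge0 .
$$
Let $m$ be the smallest nonnegative number such that $\underline u\le w+m\Theta$. It is finite because $\underline u,w\in\Wb$. Proposition \ref{prop:Phi}(i) gives
$$
\underline u\le\Phi(w+m\Theta)\le w+\tfrac m2\,\Theta ,
$$
so $m=0$ and $\underline u\le w$. The same argument, with $w-m\Theta$ and Proposition \ref{prop:Phi}(ii), gives $\overline u\ge w$. Finally, a solution $\vp\in\Lexp\subset\Wb$ satisfies $\vp\le\vp^*\le w\le\vp_*\le\vp$ on $[0,T)\times D$.
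\end{proof}

\begin{Remark}
We have not used \cite[Assumption 3.1]{BBEM}, which asks $\Ic$ and $\Kc$ to preserve semicontinuity and the class $\Lexp$. This matters. Buying one share multiplies $\Lr$ by a factor of order $e^{\eta p^\ak}$, so $\Kc\Lr/\Lr$ is unbounded as soon as $I^*,J_\circ\ge1$, and the assumption, read literally, then fails. The weight $\Lambda$ avoids the problem by marking the inventory to market.
\end{Remark}

\begin{Remark}\label{rem:T}
The envelopes have to be taken from $t<T$, because only one order can be sent at $T$, whereas several can be sent just before. For example, let $\varrho=0$, $I^*=3$ and $J_\circ\ge2$, and suppose that an emptied queue is always refilled with one share at the same price. Take $z\in D_0$ with $i=3$, $q^\bk=1$, $j=0$ and a spread of one tick. The smallest attainable liquidation penalty is $\kappa$ with one order and $0$ with two. Hence $\val(T,z)<\Kc\val(T,z)$, and $\val(T,\cdot)$ itself violates the terminal condition. The distinction disappears if successive orders are allowed at the same instant. Indeed, $w_{k+1}(T,\cdot)=\max\{U,\Kc w_k(T,\cdot)\}$ is then the value at $T$ with at most $k+1$ orders, so $\val(T,\cdot)=w(T,\cdot)$.
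\end{Remark}

\section{Conclusion}

A single explicit operator gives the regularity of the market maker's value function, its viscosity property and, when the number of orders is capped, its uniqueness. The detailed rules of the book enter only through (a)--(d) and the bound on the total intensity, and the jump kernels need not have bounded support. The proof also explains the difficulty, noted in \cite[Remark 3.4]{BBEM}, of checking Assumption \ref{ass:psi} when $J_\circ=\infty$: for $I^*\ge1$, no such function $\psi$ exists. In that case part (i) of Theorem \ref{thm:main} still holds, but we make no claim of uniqueness.

\end{document}
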